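\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\St}{\mathcal{S}}

\begin{document}

\title{Joint LP Decoding of LDPC Codes and Primitive Finite-State Channels in an Order-Optimal Number of Local Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how quickly message passing can solve the linear program (LP) for joint decoding of a low-density parity-check (LDPC) code and a finite-state channel (FSC). Kim and Pfister showed that a feasible point within $\delta N$ of the optimum, where $N$ is the block length, can be reached in finitely many iterations. Their theorem gives no rate, and its schedule runs a full BCJR pass for each bit update.

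We treat codes with bounded degrees and row weights at least three. First, we construct a parallel solver from windowed BCJR updates and the usual check-node rule, in which each node sets its own temperature. If the trellis is primitive, as it is for finite-memory intersymbol-interference channels, then $T$ iterations and a local repair step take $O(NT)$ operations and give a feasible point with duality gap $O(B/T)$. Here $B$ is the sum over time of the ranges of the branch metrics. When $B=O(N)$, error $\delta N$ therefore takes $O(1/\delta)$ iterations, with no logarithmic factor in $N$ or $1/\delta$. For an arbitrary trellis, a variant has gap $O(B\log^2N/T)$. Second, we give regular codes on which every solver with feasible output and communication radius $T$ has worst-case error $\Omega(B/T)$. The rate for primitive trellises is thus optimal among local solvers, up to a constant factor.
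\end{abstract}

\section{Introduction}

\subsection{Motivation and Problem Statement}

Linear-programming (LP) decoding \cite{FWK} replaces maximum-likelihood decoding by a convex problem whose failures can be described by pseudo-codewords. Flanagan \cite{Flanagan} and, independently, Kim and Pfister \cite{KP} extended it to the joint decoding of a low-density parity-check (LDPC) code and a finite-state channel (FSC). The joint LP has a number of variables proportional to the block length $N$. To use it at the lengths found in magnetic recording, one needs a solver whose cost grows like that of turbo equalization (TE).

Kim and Pfister obtained a TE-like solver by replacing the minima in the dual LP with soft minima, governed by two inverse temperatures $K_1$ and $K_2$. Their main convergence theorem \cite[Sec.~III-B]{KP} assumes that all rows of the parity-check matrix have weight at least three. It states that, for every $\delta>0$ and suitable parameters, finitely many iterations lead to a feasible point whose value is within $\delta N$ of the optimum. The number of iterations is not bounded. Moreover, the theorem uses a cyclic schedule that reruns the BCJR algorithm after each bit, so a single sweep takes order $N^2$ operations. They anticipated that windowed BCJR updates would allow a cheaper guarantee, and they left the convergence rate open.

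We strengthen this theorem with a new solver and show that its rate cannot be improved by local methods. Assume that the code has bounded degrees and row weights at least three. Let $B<\infty$ be the sum over time of the ranges of the branch metrics. Our results are as follows.
\begin{itemize}
\item If the trellis is primitive (Definition~\ref{def:prim}), then $T$ parallel iterations and a local repair step give a feasible point and a dual bound that differ by $O(B/T)$. The total cost is $O(NT)$ operations (Theorem~\ref{thm:main}). For $B=O(N)$, error $\delta N$ is reached in $O(N/\delta)$ operations.
\item For an arbitrary trellis, $O(NT)$ operations give a gap of $O(B\log^2N/T)$ (Theorem~\ref{thm:general}).
\item There are regular codes on which every solver with feasible output and communication radius $T$ has worst-case error $\Omega(B/T)$, already on a memoryless channel (Theorem~\ref{thm:lower}).
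\end{itemize}
The upper bounds hold whether the LP optimum is integral or fractional. They need no girth or expansion assumption.

\subsection{Notation}

We follow \cite{KP} where possible. The parity-check matrix $H$ has bits $i\in\{1,\ldots,N\}$ and a nonempty set $\mathcal J$ of checks. Check $j$ involves the bits in $\mathcal N(j)$, and $\mathcal E_j$ is the family of even subsets of $\mathcal N(j)$. Column weights are at most $d_v$ and row weights are at most $d_c$.

The channel has binary input and state set $\St$. A trellis edge $e$ is a transition of positive probability, given by its initial state $s(e)$, input $x(e)$, and final state $s'(e)$. Every state thus has at least one outgoing edge for each input. The set of edges at time $i$ is $\mathcal T_i$. From $\mathcal T_1$ we delete the edges that leave states of initial probability zero.

The received sequence determines the branch metrics $b_{i,e}$, which are negative log-likelihoods. We assume throughout that they are finite. Let $\beta_i$ be any positive number, computed from the metrics at time $i$, such that
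\[
\beta_i\ge\max_{e\in\mathcal T_i}b_{i,e}-\min_{e\in\mathcal T_i}b_{i,e},
\qquad\text{and let}\quad B\triangleq\sum_{i=1}^N\beta_i .
\]
For an intersymbol-interference (ISI) channel with Gaussian noise of fixed variance, one can take $B$ with mean $O(N)$.

Entropy and relative entropy, in nats, are written $h(\cdot)$ and $\KL(\cdot\|\cdot)$. An operation is a real arithmetic operation, comparison, exponential, or logarithm. Constants in $O(\cdot)$ depend only on $d_v$, $d_c$, and the trellis section.

\subsection{Background: The Joint LP and Earlier Solvers}

The joint decoding LP, called Problem-P in \cite{KP}, is
\[
P^*\triangleq\min_{\mathbf g,\mathbf w}\ \sum_{i=1}^N\sum_{e\in\mathcal T_i}b_{i,e}g_{i,e}.
\]
Here each $g_i$ is a probability distribution on $\mathcal T_i$, each $w_j$ is a probability distribution on $\mathcal E_j$, and the constraints are
\begin{align*}
\sum_{e:s'(e)=s}g_{i,e}&=\sum_{e:s(e)=s}g_{i+1,e}, && i<N,\ s\in\St,\\
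\sum_{e:x(e)=1}g_{i,e}&=\sum_{\mathcal B\ni i}w_{j,\mathcal B}, && j\in\mathcal J,\ i\in\mathcal N(j).
\end{align*}
The first line holds exactly when $\mathbf g$ is the vector of edge marginals of a random trellis path.

\begin{defn}\label{def:prim}
The trellis is \emph{primitive with index $\nu$} if the state diagram has a path of exactly $\nu$ edges from every state to every state.
\end{defn}

Such paths then exist for all lengths at least $\nu$. An ISI channel whose state is its last $\nu$ inputs is primitive with index $\nu$, with or without differential precoding. This covers the dicode, precoded dicode, and PR2 channels of \cite{KP}. A memoryless channel has one state and index one.

\begin{defn}
Call two bits adjacent if they share a check or are consecutive in time. A solver has \emph{radius $T$} if each output $g_i$ depends on the received sequence only through the metrics of bits within distance $T$ of $i$. The solver may know the code and the channel, and it may use shared randomness.
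\end{defn}

For memoryless channels, the softened dual is due to Vontobel and Koetter \cite{VK}. Burshtein \cite{Burshtein} used a greedy sequential schedule to find a feasible point within $\delta N$ of the optimum, in time linear in $N$ for each fixed $\delta$. Barman \emph{et al.} \cite[Sec.~3.3]{Barman} give an $O(N/T)$ bound for the alternating direction method of multipliers. That bound concerns the objective value at a point that is not required to be feasible. The usual Euclidean bounds on infeasibility involve the norm of a dual solution, and a single entry of a dual witness can exceed $\sqrt N$ by a power of $N$ when the column weight exceeds the row weight \cite[Sec.~5]{BGU}.

For Markov random fields, diminishing temperatures and accelerated message passing are studied in \cite{SSKS,LPBJ}. The recovery of feasible points is studied in \cite{SS}, which notes the difficulty caused by hard constraints. Both the parity checks and the trellis impose hard constraints here.

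The closest general method is Sherman's area-convexity technique \cite{Sherman}. In the form given by Jambulapati and Tian \cite{JT}, it solves normalized box-simplex games of dimension $N$ to accuracy $\delta$ with $O(\delta^{-1}\log N)$ matrix-vector products. From these works we take the idea of weighting the primal regularizer by the dual variables. We use it with entropies, so that the node updates are BCJR and check-node computations. The factor $\log N$ is removed by pairing an exponential-moment bound on the constraint violations with a repair whose strength varies slowly over the graph. To our knowledge, no earlier solver is proved to return a feasible point within $\delta N$ in $O(N/\delta)$ operations for this class of codes, even on memoryless channels with bounded metrics.

\subsection{Outline of the Paper}

Section~\ref{sec:solver} derives the solver and proves the two upper bounds. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

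\section{Iterative Solver with Local Temperatures}\label{sec:solver}

\subsection{Derivation of the Solver}

We begin by cutting Problem-P into pieces of bounded size. Two ways of doing so will be needed, so we give a common description.

\begin{defn}
A \emph{decomposition} consists of nodes and links. Node $a$ has a finite set $\Omega_a$ of configurations and a cost $c_a:\Omega_a\to\mathbb R$. A \emph{belief vector} $\mathbf p$ assigns a distribution $p_a$ on $\Omega_a$ to each node, and its cost is $\mathbf c\cdot\mathbf p=\sum_a\sum_\omega c_a(\omega)p_a(\omega)$. A link $k$ from $a$ to $a'\ne a$ specifies events $U\subseteq\Omega_a$ and $U'\subseteq\Omega_{a'}$. Its residual and entropy are
\[
r_k(\mathbf p)\triangleq p_a(U)-p_{a'}(U'),\qquad h_k(\mathbf p)\triangleq h(p_a)+h(p_{a'}).
\]
Every link is listed in both directions, and every node is an end of some link. We write $k\ni a$ if $a$ is either end of $k$. A belief vector is \emph{consistent} if all residuals vanish. We require that each feasible point of Problem-P induce a consistent belief vector of the same cost.
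\end{defn}

Given one multiplier $m_k$ per link, define $c_a^{\mathbf m}$ by starting from $c_a$, adding $m_k\mathbf 1_U$ for each outgoing link, and subtracting $m_k\mathbf 1_{U'}$ for each incoming link. The dual function is
\begin{equation}\label{eq:dual}
D(\mathbf m)\triangleq\min_{\mathbf p}\{\mathbf c\cdot\mathbf p+\mathbf m\cdot\mathbf r(\mathbf p)\}
=\sum_a\min_{\omega}c_a^{\mathbf m}(\omega).
\end{equation}
The last requirement of the definition gives $D(\mathbf m)\le P^*$.

\begin{defn}
Let the trellis be primitive with index $\nu\le N$. Partition time into consecutive windows with lengths in $[\nu,2\nu)$. The \emph{window decomposition} has a node for each window, whose configurations are the paths through that window and whose cost is the path metric. It also has a node for each check $j$, with configurations $\mathcal E_j$ and cost zero. There are two kinds of links.
\begin{itemize}
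\item For consecutive windows and each $s\in\St$, a \emph{state link} compares the events that the first path ends in $s$ and that the second starts in $s$.
\item For each $j$ and $i\in\mathcal N(j)$, a \emph{bit link} compares the event that the input at time $i$ is one with the event $i\in\mathcal B$ at check $j$.
\end{itemize}
\end{defn}

A feasible point of Problem-P induces consistent beliefs through its random path. Conversely, the edge marginals and check distributions of consistent beliefs are feasible for Problem-P and have the same cost.

Algorithm~\ref{alg:main} applies to any decomposition. It takes positive link weights $u_k$ and a number $\ell\ge\max_a\ln|\Omega_a|$, and it uses the constants
\[
G\triangleq6\ell+9,\qquad\alpha\triangleq16G^2 .
\]
The global constants $K_1,K_2$ of \cite{KP} are replaced by inverse temperatures $K_a^t$ that depend on the node and the iteration. A node cools as $t$ grows, but it stays warmer when its multipliers are large. The latest residual is counted twice in Step 2(i), as in optimistic mirror descent \cite{RS}.

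\begin{algorithm}[t]
\caption{Joint LP Decoding with Local Temperatures}\label{alg:main}
\begin{itemize}
\item Step 1. Let every $p_a^0$ be uniform and every $R_k^0$ be zero.
\item Step 2. For $t=1,\ldots,T$:
\begin{itemize}
\item[(i)] On every link, set
\[
\lambda_k^t=u_k\exp\frac{R_k^{t-1}+r_k(\mathbf p^{t-1})+h_k(\mathbf p^{t-1})}{\alpha}
\]
and update the average $m_k^t=\frac1t\sum_{\tau=1}^t\lambda_k^\tau$.
\item[(ii)] At every node, set $K_a^t=t/\sum_{k\ni a}\lambda_k^t$ and
\[
p_a^t(\omega)\propto\exp\big(-K_a^t\,c_a^{\mathbf m^t}(\omega)\big).
\]
\item[(iii)] On every link, set $R_k^t=R_k^{t-1}+r_k(\mathbf p^t)$.
\end{itemize}
\item Step 3. Return $\bar{\mathbf p}=\frac1T\sum_{t=1}^T\mathbf p^t$ and $\mathbf m^T$.
\end{itemize}
\end{algorithm}

\begin{rem}
In the window decomposition, Step 2(ii) uses the same computations as TE. At a window, $c_a^{\mathbf m}$ is a sum of edge terms and two boundary terms, so one BCJR pass over the window gives the marginals. At a check, $c_j^{\mathbf m}(\mathcal B)=\sum_{i\in\mathcal B}\mu_i$ for net multipliers $\mu_i$. With $K=K_j^t$ and $l_i=\prod_{i'\in\mathcal N(j)\setminus i}\tanh(K\mu_{i'}/2)$, the marginals satisfy
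\[
\ln\frac{p_j^t(i\notin\mathcal B)}{p_j^t(i\in\mathcal B)}=K\mu_i+\ln\frac{1+l_i}{1-l_i}.
\]
At either kind of node, the entropy is the log-partition function plus $K_a^t$ times the mean of $c_a^{\mathbf m^t}$. One iteration takes $O(N)$ operations.
\end{rem}

\subsection{Convergence Analysis}

The first lemma controls the objective value and an exponential moment of the residuals together. For a belief vector $\mathbf p$, let
\[
Z(\mathbf p)\triangleq\sum_ku_k\exp\big(Tr_k(\mathbf p)/\alpha\big).
\]

\begin{lem}\label{lem:potential}
For every decomposition, all positive link weights, and all $T\ge1$, Algorithm~\ref{alg:main} satisfies
\[
T\big(\mathbf c\cdot\bar{\mathbf p}-D(\mathbf m^T)\big)+\frac\alpha2Z(\bar{\mathbf p})\le2\alpha\sum_ku_k .
\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:potential}.
\end{IEEEproof}

The vector $\bar{\mathbf p}$ is usually inconsistent, so it must be repaired. The assumption on row weights is used only in the next lemma.

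\begin{lem}\label{lem:check}
Suppose that $|\mathcal N(j)|\ge3$ and that a distribution $w$ on $\mathcal E_j$ has all entries at least $\theta/|\mathcal E_j|$. If $|\tau_i|\le\theta/(2d_c)$ for all $i\in\mathcal N(j)$, then
\[
w'(\mathcal B)=w(\mathcal B)+\frac2{|\mathcal E_j|}\sum_{i\in\mathcal N(j)}\tau_i\big(2\cdot\mathbf 1_{\mathcal B}(i)-1\big)
\]
is a distribution with $w'(i\in\mathcal B)=w(i\in\mathcal B)+\tau_i$ for all $i\in\mathcal N(j)$.
\end{lem}
\begin{IEEEproof}
The added term has magnitude at most $\theta/|\mathcal E_j|$, so $w'\ge0$. Under the uniform law on $\mathcal E_j$, the indicators $\mathbf 1_{\mathcal B}(i)$ are unbiased, and they are pairwise independent because $|\mathcal N(j)|\ge3$. Hence the term containing $\tau_i$ has total mass zero, adds $\tau_i$ to marginal $i$, and changes no other marginal.
\end{IEEEproof}

The repair uses a \emph{reference path}. It starts from the initial distribution of the channel and has independent uniform inputs. At each time, it chooses uniformly among the edges with the current state and input. Together with uniform distributions at the checks, it defines a belief vector $\mathbf p^\circ$. This vector is consistent, because every bit marginal is $1/2$.

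In \cite{Burshtein,KP}, feasibility is restored by mixing with a uniform point, using one weight determined by the largest residual. An exponential moment over order $N$ links controls the largest residual only up to a factor $\log N$. To avoid this loss, we let the mixing weight vary between nodes.

For the rest of this subsection, we use the window decomposition and set
\begin{align*}
\ell&\triangleq\max\{d_c\ln2,\ 2\nu\ln(2|\St|)\},\\
\Delta&\triangleq\max\{2d_c,\ 4|\St|+4\nu d_v\},\\
\xi&\triangleq\min\Big\{\tfrac12(2|\St|)^{-3\nu},\ \frac1{12d_c|\St|}\Big\},\\
q&\triangleq\Big\lceil\frac{\ln(2\Delta)}{\ln(1+\xi)}\Big\rceil,\qquad
\rho\triangleq\Big\lceil\frac{\ln T}{\ln(1+\xi)}\Big\rceil .
\end{align*}
Each node is an end of at most $\Delta$ links. Let $d(a,a')$ be the distance in the simple graph that joins linked nodes. Put $B_a=\sum_{i\in a}\beta_i$ for a window and $B_a=0$ for a check. Given a belief vector $\mathbf p$, define
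\begin{align}
\sigma_a&\triangleq\min\Big\{1,\ \frac1\xi\max_{k\ni a}|r_k(\mathbf p)|\Big\},\nonumber\\
\theta_a&\triangleq\max\Big\{\frac1T,\ \max_{a'}\,(1+\xi)^{-d(a,a')}\sigma_{a'}\Big\}.\label{eq:theta}
\end{align}
Only nodes with $d(a,a')\le\rho$ matter in \eqref{eq:theta}. The geometric profile resembles the canonical completion of pseudo-codewords \cite{VKcover}.

\begin{lem}\label{lem:repair}
Assume that the trellis is primitive and that all row weights are at least three. From any belief vector $\mathbf p$, one can compute a consistent $\hat{\mathbf p}$ such that
\[
\mathbf c\cdot\hat{\mathbf p}\le\mathbf c\cdot\mathbf p+3\sum_aB_a\theta_a .
\]
This takes $O(\rho+1)$ rounds of communication between linked nodes and $O(N(\rho+1))$ operations.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:repair}.
\end{IEEEproof}

We now choose the link weights so that the term $Z$ in Lemma~\ref{lem:potential} pays for the repair. Let $A$ be the adjacency matrix of the node graph, and let $\mathbf B=(B_a)$. For each node $a$, and each link $k$ with ends $a$ and $a'$, set
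\begin{equation}\label{eq:weights}
\tilde u_a\triangleq\sum_{n=0}^{\rho}(2\Delta)^{-n}(A^n\mathbf B)_a,\qquad
u_k\triangleq\tilde u_a+\tilde u_{a'} .
\end{equation}
Every link has a window as one of its ends, so $u_k>0$. The column sums of $A$ are at most $\Delta$. Therefore $\sum_a\tilde u_a\le2B$ and
\begin{equation}\label{eq:usum}
\sum_ku_k\le2\Delta B .
\end{equation}

\begin{lem}\label{lem:cost}
With the weights \eqref{eq:weights}, every belief vector $\mathbf p$ satisfies
\[
3T\sum_aB_a\theta_a\le\Big(3+\frac{18\alpha q}{\xi^2}\Big)B+\frac\alpha2Z(\mathbf p).
\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:cost}.
\end{IEEEproof}

These lemmas yield the main result.

\begin{thm}\label{thm:main}
Let $H$ have column weights at most $d_v$ and row weights between $3$ and $d_c$. Let the trellis be primitive with index $\nu\le N$. For any finite branch metrics and any $T\ge1$, run Algorithm~\ref{alg:main} on the window decomposition with the weights \eqref{eq:weights}, and repair $\bar{\mathbf p}$ by Lemma~\ref{lem:repair}. The result is a feasible point of Problem-P whose value $\hat P_T$ satisfies
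\[
0\le\hat P_T-P^*\le\hat P_T-D(\mathbf m^T)\le\frac{CB}{T},
\]
where
\[
C\triangleq4\alpha\Delta+3+\frac{18\alpha q}{\xi^2}
\]
depends only on $d_v$, $d_c$, $|\St|$, and $\nu$. The solver uses $O(NT)$ operations and has radius $O(T)$. In particular, for every $\delta>0$, the error is at most $\delta N$ when $T=\lceil CB/(\delta N)\rceil$.
\end{thm}
\begin{IEEEproof}
The first two inequalities follow from feasibility and $D(\mathbf m^T)\le P^*$. Lemmas~\ref{lem:repair} and~\ref{lem:cost} give
\[
T(\hat P_T-\mathbf c\cdot\bar{\mathbf p})\le\Big(3+\frac{18\alpha q}{\xi^2}\Big)B+\frac\alpha2Z(\bar{\mathbf p}).
\]
Lemma~\ref{lem:potential} and \eqref{eq:usum} give
\[
T\big(\mathbf c\cdot\bar{\mathbf p}-D(\mathbf m^T)\big)\le4\alpha\Delta B-\frac\alpha2Z(\bar{\mathbf p}).
\]
Adding the two proves the bound.

The weights, the iterations, and the repair take $O(T+\rho)=O(T)$ rounds in total, each with $O(N)$ operations. The vector $\mathbf p^\circ$ does not depend on the received sequence. Bits that belong to the same node or to linked nodes are within distance $4\nu$ of each other, so the radius is $O(T)$.
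\end{IEEEproof}

\begin{rem}
By \eqref{eq:dual}, $D(\mathbf m^T)$ can be evaluated in $O(N)$ operations, so the decoder can verify its own accuracy. The constant $C$ is large and has not been optimized. We make no claim about speed at practical block lengths.
\end{rem}

\subsection{Extension to Arbitrary Finite-State Channels}

Without primitivity, a mismatch of states cannot always be corrected nearby. We limit the accumulation of such errors by arranging the trellis as a tree, a device known from low-latency trellis processing \cite{BC}.

Split $\{1,\ldots,N\}$ recursively into halves. This gives a binary tree of intervals with depth at most $\lceil\log_2N\rceil$. Call a pair $(s,s')$ \emph{admissible} for an interval if some path through that interval starts in $s$ and ends in $s'$. The \emph{tree decomposition} has a node for each interval and each check.
\begin{itemize}
\item Leaf $i$ has configurations $\mathcal T_i$ and costs $b_{i,e}$. The \emph{end pair} of $e$ is $(s(e),s'(e))$.
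\item An internal node has cost zero. Its configurations are the triples $(s,s'',s')$ such that $(s,s'')$ is admissible for its left child and $(s'',s')$ is admissible for its right child. The triple assigns these pairs to the children, and its own end pair is $(s,s')$.
\item For each child and each pair admissible for it, a link compares the event that the parent assigns this pair with the event that it is the end pair of the child.
\item Check nodes are as before, and bit links join them to the leaves.
\end{itemize}
A random path induces consistent beliefs on the tree, so this is a decomposition. It has $n_L\le4|\St|^2N+2d_vN$ links, and we take $\ell=\max\{d_c\ln2,3\ln(2|\St|)\}$.

\begin{lem}\label{lem:tree}
Assume that all row weights are at least three, and let
\[
F\triangleq(1+4d_c)\big(1+|\St|^2\lceil\log_2N\rceil\big).
\]
From any belief vector $\mathbf p$ on the tree decomposition, one can compute in $O(N)$ operations a feasible point of Problem-P with value at most $\mathbf c\cdot\mathbf p+FB\max_k|r_k(\mathbf p)|$.
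\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:tree}.
\end{IEEEproof}

\begin{thm}\label{thm:general}
Let $H$ be as in Theorem~\ref{thm:main}, and let the channel be any binary-input FSC with finite branch metrics. Run Algorithm~\ref{alg:main} on the tree decomposition with $u_k=B/n_L$, and repair $\bar{\mathbf p}$ by Lemma~\ref{lem:tree}. This takes $O(NT)$ operations and gives a feasible point of Problem-P whose value satisfies
\begin{align*}
0\le\hat P_T-P^*&\le\hat P_T-D(\mathbf m^T)\\
&\le\frac{\alpha B}{T}\big(2+F\ln(2Fn_L)\big)=O\Big(\frac{B\log^2N}{T}\Big).
\end{align*}
\end{thm}
\begin{IEEEproof}
Let $v=(T/\alpha)\max_k|r_k(\bar{\mathbf p})|$. Links occur in both directions, so $Z(\bar{\mathbf p})\ge B\ee^v/n_L$. Lemmas~\ref{lem:potential} and~\ref{lem:tree} give
\[
\hat P_T-D(\mathbf m^T)\le\frac{\alpha B}{T}\Big(2+Fv-\frac{\ee^v}{2n_L}\Big).
\]
The right side is largest when $\ee^v=2Fn_L$, which proves the bound.
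\end{IEEEproof}

\section{Lower Bound for Local Solvers}\label{sec:lower}

We now show that the order $B/T$ in Theorem~\ref{thm:main} cannot be improved. The codes are direct sums of quasi-cyclic codes of array type \cite{Fan}. The proof is an indistinguishability argument of the kind used in distributed computing \cite{KMW}.

\begin{thm}\label{thm:lower}
Fix $d_v\ge2$, $d_c\ge3$, and $T\ge1$, and consider the memoryless binary-input Gaussian channel. There are arbitrarily long $(d_v,d_c)$-regular parity-check matrices, without four-cycles, with the following property. For every solver of radius $T$ that always returns a feasible point, there is a received sequence with all log-likelihood ratios in $\{-1,0,1\}$ for which the returned value $\hat P$ satisfies
\[
\mathbb E[\hat P]-P^*\ge\frac{N}{4d_vd_c^2\,T}.
\]
The expectation is over the randomness of the solver. For these sequences one can take $B=N$.
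\end{thm}
\begin{IEEEproof}
Let $W=(d_v-1)(d_c-1)$ and $L=2(WT+1)$. One block of the code has bits $(t,n)$ and checks $[t,r]$, where $t\in\mathbb Z_L$, $0\le n<d_c$, and $0\le r<d_v$. Check $[t,r]$ contains the bits $(t+rn,n)$. The block is regular. A four-cycle would require $L$ to divide a nonzero product $(r-r')(n-n')$, which is impossible because $L>W$.

Take any number of disjoint blocks, and send the bits in lexicographic order of block, $t$, and $n$. The first coordinates of adjacent bits differ by at most $W$ modulo $L$. In each block, call $(0,0)$ the observer and $(L/2,0)$ the signal. Since $L/2>WT$, every observer is at distance greater than $T$ from every signal.

Write $f_i$ for the mass that $g_i$ gives to input one. Up to an additive term that cancels in $\hat P-P^*$, the objective is $\sum_i\gamma_if_i$, where $\gamma_i$ is the log-likelihood ratio. Give the signals independent uniform values $\gamma\in\{-1,1\}$. Give all other bits with $n\le1$ the value $0$, and all bits with $n\ge2$ the value $1$.

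Fix a block. If $i$ and $i'$ are distinct bits of check $j$, then every feasible point satisfies
\begin{equation}\label{eq:parity}
|f_i-f_{i'}|\le\sum_{i''\in\mathcal N(j)\setminus\{i,i'\}}f_{i''},
\end{equation}
because every even-weight binary vector does. The checks with $r\in\{0,1\}$ join the bits with $n\le1$ into a single cycle. Each bit with $n\ge2$ lies in exactly two of these checks. Summing \eqref{eq:parity} along the two arcs from the observer to the signal, and dividing by two, gives
\[
|f_{\rm obs}-f_{\rm sig}|\le\sum_{t}\sum_{n\ge2}f_{(t,n)} .
\]
The cost of the block is therefore at least
\[
\gamma f_{\rm sig}+|f_{\rm obs}-f_{\rm sig}|\ge\gamma f_{\rm obs}.
\]
The output $f_{\rm obs}$ is independent of $\gamma$, so the expected cost of the block is at least zero.

On the other hand, the zero word has cost $0$. The word that is one exactly on the bits with $n\le1$ is a codeword of the block and has cost $\gamma$. Hence the expected optimum of the block is at most $-1/2$. There are $N/(d_cL)$ blocks, and $L\le2d_vd_cT$. The expected error is thus at least $N/(4d_vd_c^2T)$, and some choice of the signals gives at least this error.
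\end{IEEEproof}

\begin{rem}
On a one-state trellis, a full BCJR pass carries no information between different times. Theorem~\ref{thm:lower} therefore also applies to TE-like flooding schedules with full BCJR passes and local post-processing. It is a bound on the radius, and not on the operation count of unrestricted algorithms.
\end{rem}

\begin{rem}
Neither primitivity nor the row-weight condition can simply be dropped from Theorem~\ref{thm:main}. Consider a channel with two possible initial states that never changes state and outputs its state in Gaussian noise. Let the code be a direct sum of short codes on consecutive bits. At a feasible point, the mass of state one is the same at times $1$ and $N$. If $N$ is large compared with $T$, a solver of radius $T$ computes these two masses from disjoint sets of metrics. Their common value then cannot depend on the received sequence. If all metrics favor the same uniformly chosen state by one unit, the expected error is $N/2$. The same argument applies to a memoryless channel with the weight-two checks $x_i=x_{i+1}$.
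\end{rem}

\section{Conclusions}\label{sec:concl}

For bounded-degree codes with row weights at least three and a primitive trellis, the joint LP can be solved with a feasible output and duality gap $O(B/T)$ in $T$ local iterations of linear cost. In the worst case over this class, the rate is optimal among local solvers up to a constant factor. For arbitrary trellises, the tree decomposition loses a factor $O(\log^2N)$, and we do not know whether that loss is necessary. Our updates differ from those of \cite{KP}, and the rate of their particular fixed-temperature iteration remains open.

\appendices

\section{Proof of Lemma \ref{lem:potential}}\label{app:potential}

Write $r_k^t=r_k(\mathbf p^t)$ and $h_k^t=h_k(\mathbf p^t)$. For $t\ge1$ and a link $k$ with ends $a,a'$, let
\begin{align*}
\eta_k^t&=h_k^t-h_k^{t-1},\\
\kappa_k^t&=\KL(p_a^t\|p_a^{t-1})+\KL(p_{a'}^t\|p_{a'}^{t-1}).
\end{align*}
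We omit the index $k$ in statements that hold for each link.

\emph{Continuity of the entropy.} We first show that
\begin{equation}\label{eq:lip}
|r^t-r^{t-1}|+|\eta^t|\le G\min\{1,\sqrt{\kappa^t}\}.
\end{equation}
The left side is at most $2+2\ell\le G$. For the other bound, let $p,p'$ be distributions on $n\le\ee^\ell$ points. Consider $\phi(\mathbf y)=-\sum_iy_i^2\ln y_i^2$ on the segment from $\sqrt p$ to $\sqrt{p'}$, where $\|\mathbf y\|_2\le1$. We have
\[
\|\nabla\phi(\mathbf y)\|_2\le2+2\Big(\sum_iy_i^2\ln^2y_i^2\Big)^{1/2}.
\]
The terms with $y_i\ge1/n$ contribute at most $4\ell^2$ to the sum. The others contribute at most $3$, since $y\ln^2y^2\le16/\ee^2<3$ on $[0,1]$. Hence $\|\nabla\phi\|_2\le4\ell+5.5$. The standard inequality $\|\sqrt p-\sqrt{p'}\|_2^2\le\KL(p\|p')$ now gives
\[
|\eta^t|\le\sqrt2\,(4\ell+5.5)\sqrt{\kappa^t}\le(6\ell+8)\sqrt{\kappa^t}.
\]
Pinsker's inequality gives $|r^t-r^{t-1}|\le\sqrt{\kappa^t}$, and \eqref{eq:lip} follows.

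\emph{The link update.} For $t\ge0$, define
\[
\hat\lambda^t=u\exp\frac{R^t+h^t}{\alpha},\qquad z^t=\frac{r^t}{\alpha},\qquad Y_t=\sum_k\hat\lambda_k^t .
\]
For $t\ge1$, put $\zeta^t=(r^t-r^{t-1}+\eta^t)/\alpha$. Also set $\zeta^0=\kappa^0=0$ and $\lambda^0=\hat\lambda^0$. Then, for $t\ge1$,
\begin{equation}\label{eq:ratios}
\frac{\hat\lambda^t}{\lambda^t}=\ee^{\zeta^t},\quad
\frac{\hat\lambda^{t-1}}{\lambda^t}=\ee^{-z^{t-1}},\quad
\frac{\lambda^{t-1}}{\lambda^t}=\ee^{-z^{t-1}-\zeta^{t-1}}.
\end{equation}
All of $|z^t|$, $|\zeta^t|$, and $h^t/\alpha$ are at most $G/\alpha\le1/144$. In particular, $\lambda^t\le2\lambda^{t-1}$, $\lambda^t\le2\hat\lambda^t$, and $Y_0\le2\sum_ku_k$.

For $|y|\le1$, we have $1+y+y^2/3\le\ee^y\le1+y+y^2$. Since $\alpha(\zeta^t+z^{t-1})=r^t+\eta^t$, it follows that
\begin{multline}\label{eq:link}
\alpha(\hat\lambda^t-\hat\lambda^{t-1})\le\lambda^t(r^t+\eta^t)\\
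+\alpha\lambda^t\Big((\zeta^t)^2-\tfrac13(z^{t-1})^2\Big).
\end{multline}

\emph{The node update.} Let
\[
\Lambda_t(\mathbf p)=\sum_{\tau=1}^t\big(\mathbf c\cdot\mathbf p+\boldsymbol\lambda^\tau\cdot\mathbf r(\mathbf p)\big),
\qquad V_t=\Lambda_t(\mathbf p^t).
\]
Thus $\Lambda_0=0$. Put $W_a^t=\sum_{k\ni a}\lambda_k^t$, so that $\boldsymbol\lambda^t\cdot\mathbf h(\mathbf p)=\sum_aW_a^th(p_a)$. Each $p_a^t$ is the Gibbs distribution, at temperature $W_a^t$, for the part of $\Lambda_t$ that belongs to $a$. This includes $t=0$, where $p_a^0$ is uniform. Hence, for all $\mathbf p$ and $t\ge0$,
\begin{multline}\label{eq:gibbs}
\Lambda_t(\mathbf p)-\boldsymbol\lambda^t\cdot\mathbf h(\mathbf p)\\
=V_t-\boldsymbol\lambda^t\cdot\mathbf h^t+\sum_aW_a^t\,\KL(p_a\|p_a^t).
\end{multline}
Using this identity at time $t-1$ with $\mathbf p=\mathbf p^t$, we obtain
\begin{equation}\label{eq:node}
V_t-V_{t-1}=\mathbf c\cdot\mathbf p^t+\boldsymbol\lambda^t\cdot\mathbf r^t
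+\boldsymbol\lambda^{t-1}\cdot(\boldsymbol\eta^t+\boldsymbol\kappa^t).
\end{equation}

\emph{Combining the updates.} Sum \eqref{eq:link} over the links and subtract \eqref{eq:node}. This gives
\begin{equation}\label{eq:step}
\mathbf c\cdot\mathbf p^t+\alpha(Y_t-Y_{t-1})-(V_t-V_{t-1})\le\sum_kE_k^t,
\end{equation}
where
\begin{multline*}
E^t=(\lambda^t-\lambda^{t-1})\eta^t-\lambda^{t-1}\kappa^t\\
+\alpha\lambda^t\Big((\zeta^t)^2-\tfrac13(z^{t-1})^2\Big).
\end{multline*}
By \eqref{eq:ratios}, $|\lambda^t-\lambda^{t-1}|\le2\lambda^t(|z^{t-1}|+|\zeta^{t-1}|)$. We apply
\[
2|z\eta|\le\frac{\alpha z^2}3+\frac{3\eta^2}{\alpha},\qquad
2|\zeta\eta|\le\alpha\zeta^2+\frac{\eta^2}{\alpha},
\]
and then \eqref{eq:lip} with $G^2/\alpha=1/16$. The result is
\begin{align*}
E^t&\le\lambda^t\Big(\frac{4(\eta^t)^2}{\alpha}+\alpha(\zeta^t)^2+\alpha(\zeta^{t-1})^2\Big)-\lambda^{t-1}\kappa^t\\
&\le\frac{\lambda^t}{16}\big(5\kappa^t+\kappa^{t-1}\big)-\lambda^{t-1}\kappa^t .
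\end{align*}
When the last bound is summed over $t=1,\ldots,T$, the coefficient of each $\kappa^t$ with $t\ge1$ is at most $(\frac{10+4}{16}-1)\lambda^{t-1}<0$. So $\sum_tE^t\le0$, and \eqref{eq:step} telescopes to
\begin{equation}\label{eq:tele}
T\,\mathbf c\cdot\bar{\mathbf p}+\alpha Y_T\le\alpha Y_0+V_T .
\end{equation}

Finally, use \eqref{eq:gibbs} at time $T$ with a minimizer of $\Lambda_T$, whose value is $TD(\mathbf m^T)$. Entropies and relative entropies are nonnegative, so
\[
V_T\le TD(\mathbf m^T)+\boldsymbol\lambda^T\cdot\mathbf h^T\le TD(\mathbf m^T)+2GY_T .
\]
Substitute this into \eqref{eq:tele} and note that $2G\le\alpha/2$. Since $R_k^T=Tr_k(\bar{\mathbf p})$ and $h_k^T\ge0$, we have $Y_T\ge Z(\bar{\mathbf p})$. Together with $Y_0\le2\sum_ku_k$, this proves the lemma. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:repair}}\label{app:repair}

Each step of the reference path takes any given outgoing edge with probability at least $1/(2|\St|)$. A window $a$ other than the first is preceded by at least $\nu$ steps. By primitivity, it starts in any given state with probability at least $(2|\St|)^{-\nu}$. Its length is less than $2\nu$, so
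\begin{equation}\label{eq:floor}
p_a^\circ(\omega)\ge(2|\St|)^{-3\nu}\ge2\xi\qquad\text{for all }\omega\in\Omega_a .
\end{equation}
By \eqref{eq:theta}, we have $\sigma_a\le\theta_a\le1$ for every node, and $\theta_{a'}\le(1+\xi)\theta_a$ for linked nodes. The repair has three steps.

\emph{Mixing.} Let $\tilde p_a=(1-\theta_a)p_a+\theta_ap_a^\circ$. Consider a link $k$ from $a$ to $a'$, directed so that $\theta_a\le\theta_{a'}$. Since $\mathbf p^\circ$ is consistent,
\begin{multline*}
r_k(\tilde{\mathbf p})=(1-\theta_a)r_k(\mathbf p)\\
+(\theta_{a'}-\theta_a)\big(p_{a'}(U')-p_{a'}^\circ(U')\big).
\end{multline*}
The first term has magnitude at most $\xi\theta_a$, because either $\theta_a=1$ or $|r_k(\mathbf p)|\le\xi\theta_a$. The second also has magnitude at most $\xi\theta_a$. Thus every link satisfies
\begin{equation}\label{eq:small}
|r_k(\tilde{\mathbf p})|\le2\xi\min\{\theta_a,\theta_{a'}\}.
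\end{equation}

\emph{State links.} Let $a$ be a window with predecessor $a^-$. For $s\in\St$, let
\[
\tau_s=\tilde p_{a^-}(\text{ends in }s)-\tilde p_a(\text{starts in }s).
\]
Then $\sum_s\tau_s=0$ and $|\tau_s|\le2\xi\theta_a$. Fix a state $s_0$. By primitivity, there is a path $\omega_s$ through $a$ from $s$ to $s_0$. Obtain $\hat p_a$ from $\tilde p_a$ by adding $\tau_s$ to the mass of $\omega_s$, for every $s$. By \eqref{eq:floor}, $\tilde p_a(\omega_s)\ge2\xi\theta_a$, so $\hat p_a$ is a distribution. For the first window, let $\hat p_a=\tilde p_a$.

This change corrects the law of the starting state and preserves the law of the final state. All state links therefore hold once it has been made in every window. Moreover,
\begin{equation}\label{eq:move}
\|\hat p_a-\tilde p_a\|_1\le2\xi|\St|\theta_a\le\theta_a .
\end{equation}

\emph{Bit links.} Let $i\in\mathcal N(j)$ lie in window $a$. By \eqref{eq:small}, \eqref{eq:move}, and $\theta_a\le2\theta_j$, the marginals of bit $i$ under $\hat p_a$ and $\tilde p_j$ differ by at most
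\[
2\xi\theta_j+2\xi|\St|\theta_a\le6\xi|\St|\theta_j\le\frac{\theta_j}{2d_c}.
\]
All entries of $\tilde p_j$ are at least $\theta_j/|\mathcal E_j|$. Lemma~\ref{lem:check} gives a distribution $\hat p_j$ that satisfies all bit links of $j$. Hence $\hat{\mathbf p}$ is consistent.

For each window, $\|\hat p_a-p_a\|_1\le3\theta_a$, and the range of $c_a$ is at most $B_a$. Checks have cost zero. This proves the cost bound.

To compute \eqref{eq:theta}, start from $\max\{1/T,\sigma_a\}$ and perform $\rho$ rounds of
\[
\theta_a\leftarrow\max\Big\{\theta_a,\ \max_{a':\,d(a,a')=1}\frac{\theta_{a'}}{1+\xi}\Big\}.
\]
The vector $\mathbf p^\circ$ is computed in advance by one forward recursion. The remaining steps take a bounded number of rounds and $O(N)$ operations. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:cost}}\label{app:cost}

Let $v_a=(T/\alpha)\max_{k\ni a}|r_k(\mathbf p)|$, so that $T\sigma_a\le\alpha v_a/\xi$. Since links occur in both directions,
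\begin{equation}\label{eq:vz}
\sum_a\tilde u_a\ee^{v_a}\le\sum_a\tilde u_a\sum_{k\ni a}\ee^{Tr_k(\mathbf p)/\alpha}=Z(\mathbf p).
\end{equation}

Put $\mu=6q/\xi$, and note that $q\ge2$. For all $y\ge0$, we have $y\le\mu+\mu^{1-q}y^q$. For all $v\ge0$, we have $v^q\le q!\,\ee^v\le q^{q-1}\ee^v$. Also, $(1+\xi)^{-q}\le1/(2\Delta)$ and $(q/\mu)^{q-1}\le\xi/6$. Taking $y=(1+\xi)^{-n}v$, we obtain
\[
(1+\xi)^{-n}v\le\mu+\frac\xi6(2\Delta)^{-n}\ee^v\qquad\text{for all }n,v\ge0 .
\]
Insert this into \eqref{eq:theta} and bound the maximum of the last terms by their sum:
\[
T\theta_a\le1+\frac{\alpha\mu}{\xi}+\frac\alpha6\sum_{a':\,d(a,a')\le\rho}(2\Delta)^{-d(a,a')}\ee^{v_{a'}} .
\]
By \eqref{eq:weights},
\[
\sum_{a:\,d(a,a')\le\rho}(2\Delta)^{-d(a,a')}B_a\le\tilde u_{a'} .
\]
Multiplying the bound on $T\theta_a$ by $3B_a$, summing over $a$, and using \eqref{eq:vz} proves the lemma. \hfill$\blacksquare$

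\section{Proof of Lemma \ref{lem:tree}}\label{app:tree}

Let $\epsilon=\max_k|r_k(\mathbf p)|$. Define random configurations from the root downward. The root is drawn from its belief. A child $a$ is drawn from $p_a$, conditioned on having the end pair assigned by its parent. If that pair has probability zero under $p_a$, use a fixed configuration with that end pair. One exists because the pair is admissible. The leaves then form a valid trellis path.

Let $p_a'$ be the law of the configuration at $a$. These laws can be computed in one downward pass. For a child $a$, both $p_a'$ and $p_a$ are obtained from the laws of their end pairs by the same conditional kernel. If $a^+$ is the parent of $a$, then the links between them give
\[
\|p_a'-p_a\|_1\le\|p_{a^+}'-p_{a^+}\|_1+|\St|^2\epsilon .
\]
Let $\epsilon'=(1+|\St|^2\lceil\log_2N\rceil)\epsilon$. By induction, every leaf satisfies $\|p_i'-p_i\|_1\le\epsilon'-\epsilon$. For $i\in\mathcal N(j)$, the marginals of bit $i$ under $p_i'$ and $p_j$ therefore differ by at most $\epsilon'$.

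Set $\theta=\min\{1,2d_c\epsilon'\}$. Mix the path law with the reference path, and mix each $p_j$ with the uniform law, giving the second component weight $\theta$ in both cases. The bit marginals now differ by at most $(1-\theta)\epsilon'\le\theta/(2d_c)$. Lemma~\ref{lem:check} corrects every check, which gives a feasible point of Problem-P.

Each leaf has moved by at most $\epsilon'+2\theta\le F\epsilon$ in the $\ell_1$ norm. Only the leaves have costs, so the value has increased by at most $FB\epsilon$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{FWK} J. Feldman, M. J. Wainwright, and D. R. Karger, ``Using linear programming to decode binary linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~3, 2005.

\bibitem{Flanagan} M. F. Flanagan, ``A unified framework for linear-programming based communication receivers,'' arXiv:0902.0892, 2009.

\bibitem{KP} B.-H. Kim and H. D. Pfister, ``Joint decoding of LDPC codes and finite-state channels via linear-programming,'' arXiv:1102.1480, 2011.

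\bibitem{VK} P. O. Vontobel and R. Koetter, ``Towards low-complexity linear-programming decoding,'' arXiv:cs/0602088, 2006.

\bibitem{Burshtein} D. Burshtein, ``Iterative approximate linear programming decoding of LDPC codes with linear complexity,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~11, 2009.

\bibitem{Barman} S. Barman, X. Liu, S. C. Draper, and B. Recht, ``Decomposition methods for large scale LP decoding,'' arXiv:1204.0556, 2012.

\bibitem{BGU} L. Bazzi, B. Ghazi, and R. Urbanke, ``Linear programming decoding of spatially coupled codes,'' arXiv:1301.6410, 2013.

\bibitem{SSKS} B. Savchynskyy, S. Schmidt, J. Kappes, and C. Schn\"orr, ``Efficient MRF energy minimization via adaptive diminishing smoothing,'' arXiv:1210.4906, 2012.

\bibitem{LPBJ} J. N. Lee, A. Pacchiano, P. Bartlett, and M. I. Jordan, ``Accelerated message passing for entropy-regularized MAP inference,'' arXiv:2007.00699, 2020.

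\bibitem{SS} B. Savchynskyy and S. Schmidt, ``Getting feasible variable estimates from infeasible ones: MRF local polytope study,'' arXiv:1210.4081, 2012.

\bibitem{Sherman} J. Sherman, ``Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2017.

\bibitem{JT} A. Jambulapati and K. Tian, ``Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations,'' arXiv:2303.15627, 2023.

\bibitem{RS} A. Rakhlin and K. Sridharan, ``Optimization, learning, and games with predictable sequences,'' in \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{VKcover} P. O. Vontobel and R. Koetter, ``Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes,'' arXiv:cs/0512078, 2005.

\bibitem{BC} P. A. Beerel and K. M. Chugg, ``A low latency SISO with application to broadband turbo decoding,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~19, no.~5, 2001.

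\bibitem{Fan} J. L. Fan, ``Array codes as low-density parity-check codes,'' in \emph{Proc. 2nd Int. Symp. Turbo Codes and Related Topics}, 2000.

\bibitem{KMW} F. Kuhn, T. Moscibroda, and R. Wattenhofer, ``Local computation: Lower and upper bounds,'' arXiv:1011.5470, 2010.

\end{thebibliography}

\end{document}
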